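# A randomized sequential subspace projection method with a uniform linear rate for extreme Z-eigenvalues

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The largest Z-eigenvalue of a supersymmetric tensor is the maximum of a homogeneous polynomial on the unit sphere. Hao, Cui and Dai proved that their sequential subspace projection method (SSPM) converges linearly to some Z-eigenvalue, provided that the iterates tend to a point satisfying the second order sufficient condition. We give SSPM a new random phase, with which this hypothesis is unnecessary and the limit is almost surely the largest Z-eigenvalue. For every real supersymmetric tensor $\mathcal A$ of order $m\ge3$ and dimension $n\ge2$, every initial point and every $k$, the expected error after $k$ iterations is at most
$$2\|\mathcal A\|\Big(1-\frac1{4(m-1)^{n+1}}\Big)^k .$$
Each iteration solves two 2-dimensional subproblems. Its remaining expected cost, in exact arithmetic, is polynomial in the size of the tensor and in the number of digits currently sought. Expected error $\varepsilon\|\mathcal A\|$ is therefore reached with expected work $(m-1)^n\,\mathrm{poly}(n^m,\log(2/\varepsilon))$ and polynomial storage. An example shows that SSPM without a random phase can converge sublinearly.

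KEY WORDS: extreme Z-eigenvalue; supersymmetric tensor; subspace projection; random phase; homotopy; linear convergence

## 1. INTRODUCTION

The spectral theory of tensors goes back to Qi [1] and Lim [2]. The extreme Z-eigenvalues are of particular interest, because they determine best rank one approximations and decide whether a form of even degree is positive definite.

Let $\mathcal A=(a_{i_1\dots i_m})$ be a real tensor of order $m\ge3$ and dimension $n\ge2$ that is supersymmetric, that is, unchanged by permutations of its indices. Put
$$\mathcal Ax^m=\sum a_{i_1\dots i_m}x_{i_1}\cdots x_{i_m},$$
and write $m\mathcal Ax^{m-1}$ and $m(m-1)\mathcal Ax^{m-2}$ for the gradient and Hessian of this form. A real solution of
$$\mathcal Ax^{m-1}=\lambda x,\qquad x^Tx=1\tag{1.1}$$
is a Z-eigenpair. The largest Z-eigenvalue is $\lambda_{\max}=\max_{\|x\|=1}\mathcal Ax^m$. The smallest is found by passing to $-\mathcal A$. We use $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a tensor.

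The SSPM of Hao, Cui and Dai [3] maximizes $\mathcal Ax^m$ over the unit vectors of $\operatorname{span}\{x_k,\mathcal Ax_k^{m-1}\}$, using the direct method of [4]. Their main result [3, Theorem 4.5] assumes that $x_k$ tends to a point where the second order sufficient condition holds. It concludes that $\mathcal Ax_k^m$ converges linearly to some Z-eigenvalue. The rate is asymptotic and depends on the Hessian at the limit. To improve the chance of finding $\lambda_{\max}$, they also search planes through a random vector, but prove no theorem about this random phase.

Later results on local methods have related limitations. The shifted power method [5] converges for every tensor at a power rate [6]. The higher order power method has an explicit sublinear rate in general and a linear rate for almost all tensors [7]. Newton methods converge quadratically at nondegenerate eigenvectors [8, 9]. None of these results ensures that the limit is extreme.

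Among global methods, semidefinite relaxations [10] and homotopy methods [11] compute all real eigenvalues, and there is recent work on superlinear endgames for singular homotopy paths [12]. A natural scale for their cost is $(m-1)^n$, since a generic tensor has $((m-1)^n-1)/(m-2)$ complex eigenvectors up to scaling [13]. An exponential factor is to be expected, as the problem is NP-hard [14].

Renegar's algorithm [15] handles every tensor in $m^{O(n)}\log\log(1/\varepsilon)$ operations. Geometric resolution [16] has a cost essentially quadratic in the number of complex solutions. This exponent is lowered in [17] for sufficiently generic systems, nearly to one over finite fields. Both of these solvers store a representation of all solutions. Path following needs little storage, but the smoothed bound of Bürgisser and Cucker [18] is proportional to the reciprocal of the size of the perturbation. For an arbitrary input it therefore gives a power of $1/\varepsilon$.

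Our aim is a version of [3, Theorem 4.5] that holds for every tensor, has limit $\lambda_{\max}$, and has an explicit rate valid from the first iteration. Theorem 4.7 gives this, in expectation, for SSPM with a random phase in every iteration and a new distribution of the random vector. For any $\varepsilon\in(0,1]$, this vector yields an $\varepsilon\|\mathcal A\|$-maximizer with probability at least $\frac12(m-1)^{-n-1}$, and it can be drawn in expected time polynomial in $n^m$ and $\log(2/\varepsilon)$. To our knowledge, no earlier bound for arbitrary tensors is linear in $(m-1)^n$ and polylogarithmic in $1/\varepsilon$ while using polynomial storage.

The random vector is the end of one homotopy path, and several ingredients are borrowed. Total degree homotopies with a random complex phase are standard [19], and the random choice of a starting zero follows Beltrán and Pardo [20]. Newton's method on power series is analyzed in [21]. Step control by the nearest singularity appears in [22], and validation of steps by Taylor models in [23]. For one polynomial in one variable, Kim, Martens and Sutherland [24] bound the average cost of path lifting by charging it to nearest branch points. We carry that idea over to systems and combine it with predictors of high order, so that condition numbers enter the cost only through their logarithms.

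Section 2 describes the method and its geometry, and Section 3 states the algorithms. Section 4 proves the main theorem. Section 5 gives the sublinear example, and Section 6 discusses the limitations.

## 2. SEQUENTIAL SUBSPACE PROJECTION WITH A HOMOTOPY

### 2.1. Description of the method

For a unit vector $x$ and any $u\in\mathbb R^n$, let $\Pi(x,u)$ be a maximizer of $\mathcal Ay^m$ over the unit vectors $y\in\operatorname{span}\{x,u\}$. Ties are broken by any measurable rule. This subproblem reduces to one univariate equation of degree at most $m$ [4].

The case $\mathcal A=0$ is trivial, so we scale the tensor to have $\|\mathcal A\|=1$. Put
$$d=m-1,\qquad N=n+1,\qquad D=d^N .$$
Given $\varepsilon\in(0,1]$, let $Z$ be the least power of two with $Z\ge n^m/\varepsilon$, and set
$$T=Z^{20N},\qquad K=T^{11mN^2},\qquad p=8\log_2K,\qquad S=300N^2\log_2T.\tag{2.2}$$
The integers $p$ and $S$ are polynomially bounded in $m$, $n$ and $\log(2/\varepsilon)$. We will often use
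$$Z\ge\max\{8,\,2^m,\,mn,\,n^3,\,N+3\},\qquad D\le Z^N .$$

On $\mathbb C^N$, $|\cdot|$ denotes the maximum norm and the norms it induces on linear and bilinear maps. The *weight* of a polynomial map is the largest sum of the moduli of the coefficients of one component. Suppose that a map has degree at most $d$ and weight at most $W$, and let $R\ge1$. On $|w|\le R$, its derivative is bounded by $WdR^{d-1}$, and the map and its first two derivatives are all bounded by $Wd^2R^d$.

Choose $c$ uniformly in $[-Z^{-2},Z^{-2}]^n$. For $w=(x,\lambda)\in\mathbb C^N$ define
$$G(w)=n^{-m}\begin{pmatrix}\mathcal Ax^{m-1}+c-\lambda x\\ (1-x^Tx)/2\end{pmatrix}.\tag{2.3}$$
The real zeros of $G$ are the KKT pairs of $\mathcal Ax^m+mc^Tx$ on the sphere. The map $G$ has degree at most $d$ and weight at most $1$.

Next choose $B=(b_{ij})$, $1\le i\le N$, $0\le j\le N$, with independent entries uniform in the complex unit disc. Define
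$$F_i(w,t)=w_i^d-1+t\Big(b_{i0}+\sum_{j=1}^Nb_{ij}w_j^d\Big)+t^2G_i(w),\qquad i=1,\dots,N.\tag{2.4}$$
Write $J=F_w$ and $h=\det J$. A zero of $F(\cdot,t)$ is *nonsingular* if $h\ne0$ there. By Bézout's theorem there are at most $D$ such zeros.

At $t=0$ the zeros are the $D$ vectors whose entries are $d$-th roots of unity. We pick one at random and follow it along a random ray until $|t|=T$, where $F/t^2$ is close to $G$.

### 2.2. A geometrical view of the random phase

The paths lie on a $D$-sheeted covering of the $t$-plane. We show that this covering has, on average, only $O(N^2)$ branch points and poles per sheet.

Homogenize each $F_i$ to degree $d$ in $z=(z_0,\dots,z_N)$, where $w_i=z_i/z_0$. Let $Y\subset\mathbb P^N\times\mathbb C$ be the common zero set.

**Lemma 2.1**
If $(z,t)\in Y$ and $|t|\le1/T$, then $z_0\neq0$, $|w|\le2$ and $|h(w,t)|\ge1$.

*Proof*
The terms of (2.4) that contain $t$ have weight at most $(N+2)/T\le1/8$. Scale $z$ so that $\max_j|z_j|=1$. Then $|z_i^d-z_0^d|\le1/8$ for all $i$, so $|z_0|^d\ge7/8$. Hence $\max\{1,|w|\}^d\le8/7$ and $|w_i^d-1|\le1/7$.

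Thus $J$ is a diagonal matrix with entries of modulus at least $6d/7$, plus a matrix of norm at most $d/7$. All its eigenvalues have modulus at least $5d/7>1$. □

For $t\ne0$, the derivative of the homogenized system with respect to $B$ is onto, because some $z_j$ is nonzero. By parametric transversality, and by Lemma 2.1 at $t=0$, the equations of $Y$ have rank $N$ at every point of $Y$ for almost every $B$. Fix such a $B$. Then $Y$ is a smooth algebraic curve.

Let $X$ be the union of the components of $Y$ on which $t$ is not constant. The projection $t:X\to\mathbb C$ is proper, so it is a finite branched covering. Its degree is $D$, as the fibre over $0$ shows. Denote the ramification index at $P\in X$ by $\nu_P$.

Call $P$ *exceptional* if $\nu_P>1$ or $z_0(P)=0$. Every component of $X$ meets the fibre over $0$, which contains no exceptional point. The exceptional points form an algebraic subset, so there are finitely many. The other points of $X$ are exactly the nonsingular zeros of (2.4). By Lemma 2.1, $|t(P)|>1/T$ for every exceptional $P$.

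**Lemma 2.2**
For almost every $B$,
$$\sum_{P\text{ exceptional}}\nu_P\le4N(N+1)D .$$

*Proof*
We use the bihomogeneous Bézout theorem [19, Section 8.4]. It concerns $N+1$ polynomials on $\mathbb C^N\times\mathbb C$ with bidegrees at most $(d_i,d_i')$. The number of their isolated common zeros, counted with multiplicity, is at most the coefficient of $\alpha^N\beta$ in $\prod_i(d_i\alpha+d_i'\beta)$.

Choose an affine chart of $\mathbb P^N$ that contains all exceptional points. In this chart the $N$ equations have bidegree at most $(d,2)$. Their Jacobian determinant $\tilde h$ with respect to the chart variables has bidegree at most $(N(d-1),2N)$.

The signed maximal minors of the full Jacobian form a nowhere vanishing tangent field on the curve, with $t$-component $\pm\tilde h$. Hence $\tilde h$ vanishes on $X$ at $P$ to the same order as $dt$, namely $\nu_P-1$. Adjoining the equation $\tilde h=0$ gives
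$$\sum_P(\nu_P-1)\le2Nd^N+2N^2(d-1)d^{N-1}.$$
Adjoining $z_0=0$ instead shows that at most $2Nd^{N-1}$ points of $X$ have $z_0=0$. Since $\nu_P\le2(\nu_P-1)$ at a ramified point, the required sum is at most
$$4ND+4N^2(d-1)d^{N-1}+2Nd^{N-1}\le4N(N+1)D.\qquad\square$$

## 3. THE SEQUENTIAL SUBSPACE PROJECTION ALGORITHM

### 3.1. The main iteration

**Algorithm 3.1**
Given a unit vector $x_0$, put $\lambda_0=\mathcal Ax_0^m$. For $k=0,1,\dots$, do the following.

Step 1. Compute $y_k=\Pi(x_k,\mathcal Ax_k^{m-1})$.

Step 2. Draw $u_k$ by Algorithm 3.2 with tolerance $\varepsilon_k=2^{-\lceil k/D\rceil}$, independently of all earlier draws.

Step 3. Compute $x_{k+1}=\Pi(y_k,u_k)$ and $\lambda_{k+1}=\mathcal Ax_{k+1}^m$.

Step 1 alone is the iteration of [3, Algorithm 3.1], which we call the *basic SSPM*.

### 3.2. The random phase

**Algorithm 3.2**
Given $\varepsilon\in(0,1]$, form the parameters (2.2).

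Step 1. Independently draw $c$ and $B$ as in Section 2.1, a uniform point $\gamma$ of the complex unit circle, and a uniform zero $\hat w$ of $F(\cdot,0)$. Set $s=0$.

Step 2. Starting from the constant series $\hat w$, perform $\lceil2\log_2p\rceil$ Newton iterations
$$V\leftarrow V-J(V,s\gamma+\sigma)^{-1}F(V,s\gamma+\sigma)\pmod{\sigma^{p+1}}.$$
Regard the result as a polynomial $V(\sigma)$ of degree at most $p$.

Step 3. Expand $F(V(\sigma),s\gamma+\sigma)=\sum_lR_l\sigma^l$ without truncation. Find the largest $r\in\{T2^{-j}:0\le j\le p\}$ such that
$$\sum_l|R_l|\,r^l\le K^{-5}.\tag{3.5}$$

Step 4. Put $s'=\min\{s+r,T\}$, $\hat w=V((s'-s)\gamma)$ and $s=s'$. If $s<T$, return to Step 2. Otherwise output $u=\operatorname{Re}(\hat w_1,\dots,\hat w_n)$.

One execution of Steps 2–4 is called a *pass*. The algorithm stops with $u=0$ if a required inverse does not exist, if no $r$ satisfies (3.5), or if $s<T$ after $8DS$ passes.

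*Remark 1*
We work in exact arithmetic. Arithmetic operations, comparisons, square roots and random draws have unit cost. The subproblems $\Pi$ are solved exactly, as in [3], and are counted separately.

*Remark 2*
A matrix over $\mathbb C[\sigma]/(\sigma^{p+1})$ is invertible exactly when its constant term is, and its inverse is then found coefficient by coefficient. Evaluating $F$ and $J$ takes $n^m\,\mathrm{poly}(m,n)$ ring operations. The polynomial in Step 3 has degree at most $dp+2$. Hence the work and storage of one pass are at most $n^m\,\mathrm{poly}(m,n,\log(2/\varepsilon))$. Here and below, $\mathrm{poly}$ denotes a polynomial whose degree and coefficients are absolute constants.

## 4. CONVERGENCE ANALYSIS

We first bound the average length of the paths, and then their conditioning. These two bounds show that Algorithm 3.2 follows its path correctly and quickly. Finally we show that, with good probability, one of the paths ends near a global maximizer. Until Lemma 4.5, the vector $c$ is fixed.

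Almost surely, the segment $[0,T\gamma]$ contains no value $t(P)$ with $P$ exceptional. It then has $D$ disjoint lifts $w^{(i)}(s\gamma)$, $0\le s\le T$. Let $\rho_i(s)$ be the largest $\rho\le T$ such that $w^{(i)}$ continues holomorphically to the disc $|t-s\gamma|<\rho$ as a nonsingular zero of $F(\cdot,t)$. Inclusion of discs shows that $\rho_i$ is 1-Lipschitz. Define
$$\Lambda_i=1+17\int_0^T\frac{ds}{\rho_i(s)} .$$

**Lemma 4.1**
We have $\mathbb E\sum_{i=1}^D\Lambda_i\le DS$.

*Proof*
Fix $B$, $\gamma$ and $s$, and suppose that $\rho_i(s)<T$. Since $X\to\mathbb C$ is a finite branched covering, the section $w^{(i)}$ has a limit in $X$ at each boundary point of its disc. If none of these limits were exceptional, the section would continue to a larger disc. So one of them is an exceptional point $P$, and $\rho_i(s)=|s\gamma-t(P)|$. Assign the index $i$ to such a point $P$.

The indices assigned to $P$ give lifts of the half-open segment $[s\gamma,t(P))$. These lifts start at different points and pass only through unramified points, so they are disjoint. They all tend to $P$, near which the projection is $\nu_P$-to-one. Therefore at most $\nu_P$ indices are assigned to $P$, and
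$$\sum_{i=1}^D\frac1{\rho_i(s)}\le\frac DT+\sum_{P\text{ exceptional}}\frac{\nu_P}{|s\gamma-t(P)|}.\tag{4.6}$$

The exceptional points do not depend on $\gamma$. Let $dA$ denote area measure. For $|\tau|\ge1/T$,
$$\mathbb E_\gamma\int_0^T\frac{ds}{|s\gamma-\tau|}=\frac1{2\pi}\int_{|t|\le T}\frac{dA(t)}{|t|\,|t-\tau|}\le7+4\ln T .$$
Indeed, the region $|t|\le|\tau|/2$ contributes at most $1$. In the region $|\tau|/2\le|t|\le2|\tau|$ we have $1/|t|\le2/|\tau|$ and $|t-\tau|\le3|\tau|$, so it contributes at most $6$. In the remaining region $|t-\tau|\ge|t|/2$, so it contributes at most $2\ln T^2$.

Now $7+4\ln T\le3\log_2T$ and $N\ge3$. By (4.6) and Lemma 2.2,
$$\mathbb E\sum_i\Lambda_i\le D\big(18+204N(N+1)\log_2T\big)\le DS.\qquad\square$$

**Lemma 4.2**
There is an event $\Omega$, determined by $(B,\gamma)$ and of probability at least $1-1/(8D)$, on which the following holds for all $i$ and all $s\in[0,T]$. We have $\rho_i(s)\ge1/K$. Moreover, if $|t-s\gamma|\le\rho_i(s)/2$ and $w=w^{(i)}(t)$, then
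$$|w|\le K,\qquad|J(w,t)^{-1}|\le K,$$
and $|F_w|$, $|F_{ww}|$ and $|F_t|$ are at most $K$ at every $(w',t)$ with $|w'-w|\le1$.

*Proof*
Let $\Sigma(t)$ be the sum of $|w|+1/|h(w,t)|$ over the nonsingular zeros of $F(\cdot,t)$. We first show that
$$\mathbb E_B\,\Sigma(t)\le3(N+1)T^{8N}\qquad(|t|\le2T).\tag{4.7}$$
For $|t|\le1/T$, Lemma 2.1 gives $\Sigma(t)\le3D$. So let $1/T\le|t|\le2T$. Throughout $|t|\le2T$, the maps $F(\cdot,t)$ and $F_t(\cdot,t)$ have weight at most $5T^2$.

For a nonsingular zero $w$, put $z=(1,w)$, choose $j$ with $|z_j|$ maximal, and put $y=z/z_j$. Then $y$ lies in the unit polydisc $\Delta$ of the chart $y_j=1$, and $|w|\le1/|y_0|$. Let $h_j$ be the Jacobian determinant of the system in this chart. On $\Delta$ we have $|h_j|\le(5dT^2)^N\le T^{3N}$.

By Euler's identity, $z$ spans the kernel of the $N\times(N+1)$ Jacobian of the homogenized system. The signed maximal minors are therefore proportional to the coordinates of $z$. They are homogeneous of degree $N(d-1)$, so
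$$|h(w,t)|=|z_j|^{N(d-1)-1}|h_j(y)|\ge|h_j(y)|>0 .$$

In the chart $y_j=1$, the column $b_j$ of $B$ enters the equations only as the constant term $tb_j$. Fix the other columns. The equations then read $b_j=\Phi_j(y)$, where $\Phi_j$ has real Jacobian $|t|^{-2N}|h_j|^2$, and $h_j$ does not depend on $b_j$. The density of $b_j$ is at most $\pi^{-N}$. By the area formula, the expected contribution of this chart is at most
$$\frac{T^{2N}}{\pi^N}\int_\Delta\Big(\frac{|h_j|^2}{|y_0|}+|h_j|\Big)\le T^{2N}\big(2T^{6N}+T^{3N}\big).$$
Here we used that the mean of $1/|y_0|$ over $\Delta$ is at most $2$. Summing over the $N+1$ charts proves (4.7).

Put $M=\int_{|t|\le2T}\Sigma\,dA$. By (4.7) and Markov's inequality,
$$M\le192\pi D(N+1)T^{8N+2}$$
except with probability $1/(16D)$.

If $|\tau|\ge1/T$, the random ray passes within $T^{-2}$ of $\tau$ with probability at most $1/(2T)$. By Lemma 2.2, it passes that close to some exceptional value with probability at most $2N(N+1)D/T\le1/(16D)$. Let $\Omega$ be the event that neither failure occurs.

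On $\Omega$ we have $\rho_i(s)\ge T^{-2}\ge1/K$. The function $|w^{(i)}(t)|+1/|h(w^{(i)}(t),t)|$ is subharmonic on the disc $|t-s\gamma|<\rho_i(s)$, and is at most $\Sigma(t)$ there. This disc lies in $|t|\le2T$. For $|t-s\gamma|\le\rho_i(s)/2$, the mean value inequality gives
$$|w|+\frac1{|h|}\le\frac{4M}{\pi\rho_i(s)^2}\le768D(N+1)T^{8N+6}\le Q:=T^{11N}.$$
The three derivatives in the statement are then bounded by $5T^2d^2(2Q)^d\le Q^m$. Finally, Cramer's rule gives $|J^{-1}|\le NQ^{m(N-1)}Q\le Q^{mN}=K$. □

We record the standard Newton estimates in the form needed below.

**Lemma 4.3**
Let $\Phi:\mathbb C^N\to\mathbb C^N$ be a polynomial map with $\Phi(w^*)=0$, and let $\kappa\ge8$. Suppose that $|\Phi'(w^*)^{-1}|\le\kappa$, and that $|\Phi''|\le\kappa$ on $|w-w^*|\le1$. Let $U$ be the ball $|w-w^*|\le1/(4\kappa^2)$.

(a) For $w\in U$ we have $|w-w^*|\le2\kappa|\Phi(w)|$. The Newton iterates from $w$ are defined, and the $j$-th is within $\min\{|w-w^*|,2^{-2^j}\}$ of $w^*$.

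(b) If a polynomial map $E$ satisfies $|E|,|E'|\le\kappa^{-4}$ on $U$, then $\Phi+E$ has a nonsingular zero within $2\kappa^{-3}$ of $w^*$.

*Proof*
On $U$ we have $|I-\Phi'(w^*)^{-1}\Phi'(w)|\le1/4$. This gives the first inequality, and also $|\Phi'(w)^{-1}|\le2\kappa$. By Taylor's formula, a Newton step turns an error $e$ into an error of at most $\kappa^2e^2$. This proves (a).

For (b), consider $w\mapsto w-\Phi'(w^*)^{-1}(\Phi+E)(w)$. Its derivative has norm at most $1/2$ on $U$, and it moves $w^*$ by at most $\kappa^{-3}$. So it is a contraction of the ball of radius $2\kappa^{-3}$ about $w^*$. Its fixed point is a zero of $\Phi+E$, and the derivative bound shows that this zero is nonsingular. □

**Lemma 4.4**
Suppose that $\Omega$ occurs, and run Algorithm 3.2 from $w^{(i)}(0)$ without the limit on the number of passes. Then it reaches $s=T$ in at most $\Lambda_i$ passes, and finally $|\hat w-w^{(i)}(T\gamma)|\le K^{-3}$.

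*Proof*
Drop the index $i$. We show by induction that $|\hat w-w(s\gamma)|\le K^{-3}$ before and after each pass. This is clear at $s=0$. Assume it at $s$, and write $t=s\gamma$ and $\rho=\rho(s)$.

*The polynomial $V$ is accurate.* By Lemma 4.2, $|dw/dt|=|J^{-1}F_t|\le K^2$ on the disc of radius $\rho/2$ about $t$. Hence, for $|\sigma|\le K^{-5}$,
$$|\hat w-w(t+\sigma)|\le2K^{-3}\le\frac1{4K^2}.$$
By Lemma 4.3(a), the Newton iterates for $F(\cdot,t+\sigma)$ from $\hat w$ are defined and holomorphic in $\sigma$ on this small disc. The last of them is within $2^{-p^2}=K^{-8p}$ of $w(t+\sigma)$. Step 2 computes the Taylor polynomials of these iterates, so it does not fail.

By Cauchy's estimate, the $l$-th coefficients of $V(\sigma)$ and $w(t+\sigma)$ differ by at most $K^{5l-8p}$ for $l\le p$. Also, $|w(t+\sigma)|\le K$ for $|\sigma|\le\rho/2$. Since $\rho\le T\le K$, we obtain, for $|\sigma|\le\rho/4$,
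$$|V(\sigma)-w(t+\sigma)|\le K^{-8p}\sum_{l=0}^pK^{6l}+K\sum_{l>p}2^{-l}\le2K^{-7}.$$

*The step is long.* It follows that $|F(V(\sigma),t+\sigma)|\le2K^{-6}$ for $|\sigma|\le\rho/4$. Thus $|R_l|\le2K^{-6}(4/\rho)^l$, and (3.5) holds for every $r\le\rho/8$. The smallest candidate is $T2^{-p}\le K^{-7}\le\rho/8$. So Step 3 succeeds and selects $r\ge\rho/16$.

*The step stays on the path.* For $s\le v\le s'$ let $e(v)=|V((v-s)\gamma)-w(v\gamma)|$. We have $e(s)\le K^{-3}$. Whenever $e(v)\le1/(4K^2)$, the test (3.5) and Lemma 4.3(a) give $e(v)\le2K^{-4}$. By continuity, $e(v)\le2K^{-4}\le K^{-3}$ on all of $[s,s']$. This completes the induction.

Each pass except possibly the last covers the interval $[s,s+\rho/16]$. On this interval $\rho(v)\le17\rho/16$, so it contributes at least $1/17$ to $\int_0^Tdv/\rho(v)$. The number of passes is therefore at most $\Lambda_i$. □

**Lemma 4.5**
With probability at least $3/4$ over $c$, there is a real point $w_c=(x_c,\lambda_c)$ with the following properties.

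(a) $\|x_c\|=1$ and $\mathcal Ax_c^m\ge\lambda_{\max}-\varepsilon/2$.

(b) For all $B$ and $\gamma$, the map $F(\cdot,T\gamma)$ has a nonsingular zero within $2Z^{-12N}$ of $w_c$.

*Proof*
Let $x_c$ maximize $\mathcal Ax^m+mc^Tx$ on the sphere, and put $\lambda_c=\mathcal Ax_c^m+c^Tx_c$. Then $G(w_c)=0$ and $|\lambda_c|\le2$. Property (a) follows from $2m\|c\|\le2m\sqrt n\,Z^{-2}\le\varepsilon/2$.

Consider the map $\Psi(x,\lambda)=\lambda x-\mathcal Ax^{m-1}$ on the product of the unit sphere and $[-2,2]$. We have $\Psi(w_c)=c$. Put $H=(m-1)\mathcal Ax^{m-2}-\lambda I$ and
$$J_0=n^mG'(x,\lambda)=\begin{pmatrix}H&-x\\-x^T&0\end{pmatrix}.$$
Both $|\det J_0|$ and the Jacobian of $\Psi$ equal the modulus of the determinant of the compression of $H$ to $x^\perp$.

The sphere has area at most $n2^n$. By the area formula, the image under $\Psi$ of the set $\{|\det J_0|\le Z^{-2N}\}$ has volume at most $4n2^nZ^{-2N}$. The vector $c$ lies in this image with probability at most $4nZ^{-2}\le1/4$.

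Suppose that it does not. The spectral norm of $J_0(w_c)$ is at most $m+2\le Z$, so that of its inverse is at most $Z^{3N-1}$. Hence
$$|G'(w_c)^{-1}|\le\sqrt N\,n^mZ^{3N-1}\le\kappa:=Z^{4N}.$$
On $|w|\le3$ we have $|G''|\le d^23^d\le Z^4\le\kappa$. The map $E=(T\gamma)^{-2}F(\cdot,T\gamma)-G$ has weight at most $(N+3)/T$. Since $T=\kappa^5$, it satisfies $|E|,|E'|\le Z^5/T\le\kappa^{-4}$ on $|w|\le3$. Lemma 4.3(b) now gives (b). □

**Proposition 4.6**
Let $\|\mathcal A\|=1$ and $\varepsilon\in(0,1]$. Algorithm 3.2 makes at most $2S$ passes in expectation. With probability at least $1/(2D)$, its output satisfies
$$u\neq0,\qquad\mathcal A\big(u/\|u\|\big)^m\ge\lambda_{\max}-\varepsilon.\tag{4.8}$$

*Proof*
The starting index is uniform and independent of $(c,B,\gamma)$. By Lemmas 4.1 and 4.4, the event $\Omega$ contributes at most $S$ to the expected number of passes. Its complement contributes at most $8DS/(8D)=S$.

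By Lemma 4.1 and Markov's inequality, $\sum_i\Lambda_i\le8DS$ except with probability $1/8$. Therefore this inequality, the event $\Omega$ and the conclusion of Lemma 4.5 hold together with probability at least $1-\frac18-\frac18-\frac14=\frac12$.

Assume that they do. The $D$ endpoints $w^{(i)}(T\gamma)$ are distinct nonsingular zeros of $F(\cdot,T\gamma)$, so they are all of its nonsingular zeros. One of them is the zero of Lemma 4.5(b), and its path is selected with probability $1/D$.

In that case the algorithm finishes within the limit on passes, by Lemma 4.4, and $|\hat w-w_c|\le3Z^{-12N}$. Hence $u\ne0$ and
$$\big\|\,u/\|u\|-x_c\big\|\le6\sqrt n\,Z^{-12N}.$$
The form $\mathcal Ax^m$ is $m$-Lipschitz on the unit ball, and $6m\sqrt n\,Z^{-12N}\le\varepsilon/2$. Together with Lemma 4.5(a), this proves (4.8). □

**Theorem 4.7**
Let $\mathcal A\neq0$ be any real supersymmetric tensor of order $m\ge3$ and dimension $n\ge2$, and let $x_0$ be any unit vector. Run Algorithm 3.1, with Algorithm 3.2 applied to $\mathcal A/\|\mathcal A\|$, and put
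$$\theta=1-\frac1{4(m-1)^{n+1}} .$$

(a) The sequence $\{\lambda_k\}$ is nondecreasing, and for every $k\ge0$,
$$\mathbb E(\lambda_{\max}-\lambda_k)\le2\|\mathcal A\|\,\theta^k,\qquad\mathbb E\|\mathcal Ax_k^{m-1}-\lambda_kx_k\|^2\le4\|\mathcal A\|^2\theta^k.\tag{4.9}$$

(b) Almost surely, $\limsup_k(\lambda_{\max}-\lambda_k)^{1/k}\le\theta$. Almost surely, the distance from $x_k$ to the set of Z-eigenvectors of $\lambda_{\max}$ also tends to zero R-linearly, with a ratio that may depend on $\mathcal A$.

(c) In the model of Remark 1, iteration $k$ solves two subproblems of dimension at most two and uses an expected number $n^m\,\mathrm{poly}(m,n,1+k/D)$ of further operations. For $\varepsilon\in(0,1]$, the expected error is at most $\varepsilon\|\mathcal A\|$ after $\lceil4D\ln(2/\varepsilon)\rceil$ iterations. Apart from the subproblems, these iterations take an expected number
$$(m-1)^n\,n^m\,\mathrm{poly}\big(m,n,\log(2/\varepsilon)\big)$$
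of operations, and storage $n^m\,\mathrm{poly}(m,n,\log(2/\varepsilon))$.

*Proof*
By scaling we may assume $\|\mathcal A\|=1$. Put $\delta_k=\lambda_{\max}-\lambda_k$. Each subspace contains the current point, so $0\le\delta_{k+1}\le\delta_k\le2$.

The subspace in Step 3 also contains $u_k$. By Proposition 4.6, conditionally on the past, $\delta_{k+1}\le\varepsilon_k$ with probability at least $1/(2D)$. Thus
$$\mathbb E(\delta_{k+1}\mid x_0,\dots,x_k)\le\delta_k-\frac{\max\{\delta_k-\varepsilon_k,0\}}{2D}\le\Big(1-\frac1{2D}\Big)\delta_k+\frac{\varepsilon_k}{2D}.$$
Bernoulli's inequality gives $\theta^D\ge3/4$, so $\varepsilon_k\le\theta^k$. If $\mathbb E\delta_k\le2\theta^k$, then
$$\mathbb E\delta_{k+1}\le2\theta^k\Big(1-\frac1{2D}+\frac1{4D}\Big)=2\theta^{k+1}.$$
This proves the first bound in (4.9) by induction.

Let $g=\mathcal Ax_k^{m-1}-\lambda_kx_k$, which is orthogonal to $x_k$. If $g\ne0$, put
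$$\psi(\varphi)=\mathcal A\Big(x_k\cos\varphi+\frac g{\|g\|}\sin\varphi\Big)^m .$$
Then $\psi'(0)=m\|g\|$ and $|\psi''|\le m^2$. Taking $\varphi=\|g\|/m$ gives
$$\tfrac12\|g\|^2\le\lambda_{k+1}-\lambda_k\le\delta_k.\tag{4.10}$$
This proves the second bound in (4.9).

For each $\theta'\in(\theta,1)$, the sum $\sum_k\delta_k/\theta'^k$ has finite expectation, so it is almost surely finite. This gives the first claim of (b).

For the second claim we use the Łojasiewicz inequality [25, Corollary 2.6.7]. It states that if $f_1$ and $f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^j\le C|f_1|$ for some integer $j\ge1$ and some constant $C$. Apply it on the sphere, with $f_1=\lambda_{\max}-\mathcal Ax^m$ and $f_2$ the distance to the set of maximizers.

Finally, $\log_2(1/\varepsilon_k)\le1+k/D$. So (c) follows from Proposition 4.6, Remark 2 and (4.9). □

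*Remark 3*
The Q-linear conclusion of [3, Theorem 4.5] is retained. Suppose that $x_k$ tends to a point $x^*$ satisfying the second order sufficient condition. Then $\mathcal A(x^*)^m-\lambda_k\le C\|\mathcal Ax_k^{m-1}-\lambda_kx_k\|^2$ for large $k$. The first inequality in (4.10) now gives Q-linear convergence of $\lambda_k$.

## 5. AN EXAMPLE ON WHICH THE BASIC METHOD IS SUBLINEAR

The hypothesis of [3, Theorem 4.5] cannot simply be deleted, so some change to the basic SSPM is necessary.

**Proposition 5.1**
Let $n=3$, $m=4$ and $\mathcal Ax^4=-\xi_1^4-\xi_2^2\|x\|^2$, where $x=(\xi_1,\xi_2,\xi_3)$. For a nonempty open set of initial points, the basic SSPM satisfies $\lambda_{\max}-\lambda_k\asymp k^{-2}$ as $k\to\infty$.

*Proof*
Here $\lambda_{\max}=0$, and the error at a unit vector is $e=\xi_1^4+\xi_2^2$. Its gradient on the sphere is
$$g=(4\xi_1^3,\,2\xi_2,\,0)-(4\xi_1^4+2\xi_2^2)\,x.$$
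The third component of $g$ is nonzero when $e>0$ is small. Put $q=-g/\|g\|$, $r=x\times q$ and $\mu=\min\{|q_2|,|r_2|\}$.

Suppose that $e>0$ is small and $\mu\ge1/4$. From $r^Tg=r^Tx=0$ we get $|\xi_2|\le8|\xi_1|^3$. Hence $\|g\|\asymp e^{3/4}$, with absolute constants.

The next iterate is $x_+=\pm(x\cos\varphi+q\sin\varphi)$ with $|\varphi|\le\pi/2$. Since $e_+\le e$, its second coordinate shows that $|\sin\varphi|\le8\sqrt e$. On this range of angles, the second derivative of the error along the circle is $2q_2^2+o(1)$ as $e\to0$, so it lies in $[1/10,3]$. The first derivative is $-\|g\|$ at $0$ and vanishes at $\varphi$. Therefore
$$\varphi\asymp e^{3/4},\qquad e-e_+\asymp e^{3/2}.\tag{5.11}$$
In particular, $e_+>0$.

The gradient at $x_+$ is orthogonal to the plane just searched. Thus $q_+=\pm r$ and $r_+=\pm(q\cos\varphi-x\sin\varphi)$. By (5.11),
$$\mu_+\ge\mu-\varphi\ge\mu-C\big(e^{1/4}-e_+^{1/4}\big)$$
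for an absolute constant $C$. These losses telescope. If initially $\mu>1/2$ and $e>0$ is small enough, then $\mu\ge1/4$ at every iteration.

These initial conditions are open. They hold when $\xi_2=2\xi_1^3$ and $\xi_1>0$ is small, because then $\mu\to1/\sqrt2$ as $\xi_1\to0$. For such a start, (5.11) gives $e_{k+1}^{-1/2}-e_k^{-1/2}\asymp1$, and the claim follows. □

## 6. CONCLUSIONS AND DISCUSSIONS

With the random phase of Algorithm 3.2, SSPM converges almost surely to the largest Z-eigenvalue of every supersymmetric tensor of order at least three. Its expected error obeys a linear bound whose ratio depends only on $m$ and $n$. Degenerate and nonisolated maximizers are covered. The main estimate is (4.6). A branch point or pole obstructs at most as many paths as its ramification index, so a random path is cheap even though the whole curve has exponentially many such points.

The result has several limitations. The rate is measured per iteration, and the expected cost of an iteration grows polynomially with the number of digits sought. The vectors $x_k$ are shown to approach the set of maximizers, but not necessarily a single point. The analysis assumes exact arithmetic, and the parameters (2.2) are chosen for ease of proof and are far too large for computation. We report no numerical experiments. A rounding error analysis and an adaptive choice of the order $p$ are left for future work.
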